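# Reducing Symmetric to Asymmetric Matrix Scaling by Monotone Expansions Requires Quasi-Polynomial Order

Claude

*Autonomous unpublished manuscript*

**Summary.** For a nonnegative $n\times n$ matrix $A$, let $\alpha(A)$ and $\gamma(A)$ be the least ratio of the largest to the smallest non-zero element attainable by diagonal scalings $XAX^{-1}$ and $XAY$, respectively. We ask for a fixed rule which builds from $A$ a larger matrix $B(A)$ with $\gamma(B(A))=\alpha(A)$. We construct such a rule of order $n^{O(\log n)}$ which only copies elements of $A$. We prove that order $n^{\Omega(\log n/(\log\log n)^2)}$ is necessary whenever the elements of $B(A)$ are monomials in those of $A$, with nonnegative real exponents and degree at most one. If reciprocals are admitted, order $O(n^5)$ suffices.

*Subject Classifications:* AMS(MOS): 65F35, 68Q17.

## 1. Introduction

The asymmetric scaling problem is a special case of the symmetric one. The bipartite expansion [9] gives
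$$\gamma(A)=\alpha\begin{pmatrix}0&A\\0&0\end{pmatrix}.\tag{1.1}$$
Nevertheless the two problems are solved differently. In the work of v. Golitschek and Schneider [4], $\gamma$ is obtained from one minimum cycle mean, whereas $\alpha$ calls for a search through a one-parameter family of such means. Orlin and Rothblum [7] also proceed by parametric methods. The search could be dispensed with if (1.1) had a converse, that is, if $\alpha(A)$ were the asymmetric optimum of a fixed arrangement of the elements of $A$. We show that a converse exists and determine nearly how large it must be.

In Sect. 3 we define monotone expansions. Their elements may be constants, elements of $A$, or weighted geometric means of these. Let $N(n,\varepsilon)$ be the least order of a monotone expansion which reproduces $\log\alpha(A)$, for all nonnegative $A\ne0$, with relative error at most $\varepsilon$. Our main result is that, for some $c>0$ and all large $n$,
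$$n^{\,c\log n/(\log\log n)^2}\le N(n,\varepsilon)\le n^{\,8\log n+6}\qquad\text{if }0\le\varepsilon\le2^{-\log n/\log\log n}.\tag{1.2}$$
In particular $\log N(n,0)=(\log n)^{2-o(1)}$.

The upper bound is proved in Sect. 4. The lower bound, in Sect. 6, rests on a combinatorial theorem which occupies Sect. 5. The closest earlier work is that of Chistikov and Vyalyi [2] on erasing brackets in pairs, and Remarks 2–4 explain what we take from it. In Sect. 7 we show that polynomial order suffices if reciprocals are allowed or if $\varepsilon=1/2$. Thus (1.2) limits reductions of the type (1.1). It is not a bound on the time needed to compute $\alpha$.

## 2. Notations

Logarithms are to base 2. We fix $n\ge2$, put $V=\{1,\dots,n\}$, denote the unit vectors of $\mathbb R^n$ by $e_i$, and put
$$\Phi:=\{e_j-e_i:\ i,j\in V\}.$$
The *measure* of a nonnegative matrix $B\neq0$ is the ratio of its largest to its smallest non-zero element. The infima of the measures of $XAX^{-1}$ and of $XBY$, over diagonal matrices $X,Y$ with positive diagonals, are $\alpha(A)$ and $\gamma(B)$. We set $\gamma(0):=1$.

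The vertices of the weighted directed graph $G(B)$ are the rows and the columns of $B$. Each element $B_{\xi\eta}>0$ gives an arc from row $\xi$ to column $\eta$ of weight $\log B_{\xi\eta}$, and an opposite arc of weight $-\log B_{\xi\eta}$. A closed path may repeat vertices and arcs. Its *mean* is its weight divided by its length.

A *word* is a sequence $w=(w(1),\dots,w(\ell))$ of signs $\pm1$. It is *balanced* if its sum is zero. For an interval $K$ of positions, $w(K)$ is the sum over $K$. A *plateau* of a vector $g\in\mathbb R^\ell$ is a maximal interval of positions on which $g$ is constant, and $\|g\|:=\sum_p|g(p)|$.

## 3. Fundamental Results

**Definition.** A *monotone expansion of order $N$* assigns to each nonnegative $n\times n$ matrix $A$ the $N\times N$ matrix $B(A)$ with elements
$$B_{\xi\eta}(A)=c_{\xi\eta}\prod_{i,j\in V}A_{ij}^{\theta_{ij}(\xi,\eta)},\qquad c_{\xi\eta}\ge0,\quad\theta_{ij}(\xi,\eta)\ge0,\quad\sum_{i,j}\theta_{ij}(\xi,\eta)\le1.\tag{3.1}$$
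Here $0^0=1$, and the coefficients and exponents do not depend on $A$. The expansion is *$\varepsilon$-accurate*, $0\le\varepsilon<1$, if
$$|\log\gamma(B(A))-\log\alpha(A)|\le\varepsilon\log\alpha(A)\qquad\text{for all }A\ne0.\tag{3.2}$$

Rectangular arrays are included, since they can be padded with zeros.

**Problem 1.** Find the least order $N(n,\varepsilon)$ of an $\varepsilon$-accurate monotone expansion.

We shall use two known characterizations. Consider the graph on $V$ with arcs $\{(i,j):A_{ij}>0\}$. A *cycle* $c$ in this graph visits distinct vertices and may traverse arcs forwards (sign $+1$) or backwards (sign $-1$). Let $|c|$ be its length, $\nu(c)$ the sum of its signs, and $D(c)$ the signed sum of the numbers $\log A_{ij}$ along it.

**Theorem 1.** (a) [4, Theorem 7] *If $B\ne0$, then $\frac12\log\gamma(B)$ is the largest mean of a closed path in $G(B)$. It is attained by a directed cycle.*

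(b) [8, Theorem 6], [4, Theorems 3 and 6] *The infimum $\alpha(A)$ is attained. If $\alpha(A)>1$, then $\frac12\log\alpha(A)$ equals either $D(c)/|c|$ for a cycle with $\nu(c)=0$, or*
$$\frac{q_2D(c_1)+q_1D(c_2)}{q_2|c_1|+q_1|c_2|}$$
*for two cycles with $\nu(c_1)=q_1>0$ and $\nu(c_2)=-q_2<0$.*

In [4] these formulas are written with minima. Reversing all cycles gives the form above.

Suppose that $\alpha(A)>1$. List the arcs of $c$, or those of $q_2$ rounds of $c_1$ followed by $q_1$ rounds of $c_2$. We obtain arcs $(i_p,j_p)$ with signs $w(p)$, $p=1,\dots,\ell$, such that $\ell\le2n^2$, the word $w$ is balanced, and
$$\sum_{p=1}^\ell w(p)\log A_{i_pj_p}=\frac\ell2\log\alpha(A).\tag{3.3}$$
By telescoping,
$$\pi_p:=\sum_{q\le p}w(q)(e_{j_q}-e_{i_q})\in\Phi\quad(0\le p\le\ell),\qquad\pi_\ell=0.\tag{3.4}$$

*Remark 1.* Expansions whose elements are variables or constants are projections in the sense of Valiant [10]. Once an expansion is given, $\gamma(B(A))$ can be found by one run of the algorithm of [3] or [5]. For recent work on the parametric alternative see [6]. We know of no earlier bounds for Problem 1.

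## 4. An Exact Expansion

Put $\delta_{ij}:=(e_j-e_i,1)\in\mathbb Z^{n+1}$. With a finite set $S\subset\mathbb Z^{n+1}$ we associate the expansion $B_S$ of order $n|S|$ whose rows and columns are indexed by $S\times\mathbb Z_n$. Its element in row $(\zeta,a)$ and column $(\zeta',b)$ is
$$A_{ij}\quad\text{if }\zeta'-\zeta=\delta_{ij}\text{ and either }i\ne j\text{ or }i\equiv a+b\pmod n,\tag{4.1}$$
and is zero otherwise. The indices $a,b$ serve only to distinguish the diagonal elements of $A$.

**Lemma 1.** (a) $\gamma(B_S(A))\le\alpha(A)$.

(b) *Let a closed sequence of points of $S$ have steps alternately of the forms $+\delta_{ij}$ and $-\delta_{ij}$, with $A_{ij}>0$. Give these steps the weights $\pm\log A_{ij}$. Then their mean weight is at most $\frac12\log\gamma(B_S(A))$.*

*Proof.* (a) Choose $x\in\mathbb R^n$ and $s\in\mathbb R$ with
$$|\log A_{ij}+x_i-x_j-s|\le\tfrac12\log\alpha(A)\qquad\text{whenever }A_{ij}>0.$$
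Let $\psi(z,y):=\langle x,z\rangle+sy$. Multiply row $(\zeta,a)$ by $2^{\psi(\zeta)}$ and column $(\zeta',b)$ by $2^{-\psi(\zeta')}$. All non-zero elements then lie between $\alpha(A)^{-1/2}$ and $\alpha(A)^{1/2}$.

(b) Follow the sequence in $G(B_S(A))$, taking positive steps from rows to columns. Whatever the current second index is, the next one can be chosen so that (4.1) gives the required element. After finitely many rounds the second index at the start of a round repeats. This gives a closed path with the same mean, and Theorem 1(a) applies. $\square$

The signs in (3.3) need not alternate, so we must reorder them.

**Lemma 2.** *A balanced word of length $\ell\ge2$ can be erased letter by letter, alternately a plus and a minus, so that the remaining positions always form at most $\log\ell$ intervals.*

*Proof.* The case $\ell=2$ is clear. If the word is a concatenation of two non-empty balanced words, erase the shorter one first. By induction this needs at most $1+\log(\ell/2)$ intervals. Then erase the other one. If there is no such decomposition, the first and last letters have opposite signs. Erase these two and apply induction. $\square$

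**Theorem 2.** *There is an expansion of order at most $n^{8\log n+6}$, all of whose elements are zeros or elements of $A$, such that $\gamma(B(A))=\alpha(A)$ for all $A\neq0$.*

*Proof.* Let $S$ consist of the points $(z,y)$ where $y\in\{0,1\}$ and $z$ is a sum of $2\lfloor\log(2n^2)\rfloor$ elements of $\Phi$. Since $|\Phi|\le n^2$, we have $n|S|\le2n^{8\log n+5}\le n^{8\log n+6}$.

By Lemma 1(a) we need only show $\gamma(B_S(A))\ge\alpha(A)$, and we may assume $\alpha(A)>1$. Add the vectors $w(p)\delta_{i_pj_p}$ in the order given by Lemma 2. The total is zero, and the last coordinate of each partial sum is $0$ or $1$. The first $n$ coordinates are minus the sum over the remaining intervals. Each interval contributes a difference of two vectors $\pi_p$, so all partial sums lie in $S$ by (3.4). Now use Lemma 1(b) and (3.3). $\square$

*Remark 2.* For well-formed bracket sequences, Lemma 2 is the bisection bound of [2, Theorem 1]. A related construction of size $n^{O(\log n)}$, for one-counter automata, is due to Atig et al. [1].

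## 5. Schedules with Few Plateaus

A closed path in an arbitrary expansion may use the same element of $A$ many times, in fractional amounts, and occasionally in the wrong direction. We show that for a suitable word even this freedom leaves Lemma 2 nearly optimal.

Fix integers $k,L\ge1$ and put
$$\Gamma:=456k,\qquad r:=2\Gamma^{112}.\tag{5.1}$$
With exponents denoting repetition, define the words
$$b_0:=-,\qquad b_j:=+^{r^j}\,(b_{j-1})^{2r},\qquad w:=+^{r^L}\,(b_{L-1})^{r}.\tag{5.2}$$
By induction, $b_j$ has sum $-r^j$ and its partial sums lie in $[-r^j,2r^j]$. Hence $w$ is balanced. Counting its minus signs shows that its length is $\ell=(2r)^L$.

Each block $+^{r^j}$ produced by (5.2) is a *run of level $j$*, $1\le j\le L$. Adjacent runs are not merged. The runs of level $j$ within one copy of $b_{j+1}$ form a *family*. So do the runs of level $L-1$, and so does the single run of level $L$. A family has at most $2r$ members. Between two runs of level $j$ from different families lies a complete run of level $j+1$.

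For an interval $K$ we put $m(K):=\max_R|R\cap K|$, the maximum being taken over all runs.

**Lemma 3.** *For every interval $K$,*
$$\sum_{R:\ |R\cap K|>m(K)/r}|R\cap K|\ \le\ 7m(K)-w(K).\tag{5.3}$$

*Proof.* Write $m=m(K)$, and let $X$ be the left side. If $m<r$, then $K$ contains no complete run. It therefore contains at most $2m$ plus signs, and $X+w(K)\le4m$.

Otherwise let $r^j\le m<r^{j+1}$. Only runs of level at least $j$ occur in $X$. Hence $X+w(K)$ is at most the sum of the letters in $K$, with the plus signs of level at least $j$ counted twice. No run of level greater than $j$ lies entirely in $K$. Such runs thus occupy at most $2m$ positions of $K$ and contribute at most $4m$.

Deleting these positions leaves a factor of a power of $b_j$. When its leading run is counted twice, $b_j$ has sum zero and partial sums in $[0,3r^j]$. The factor therefore contributes at most $3r^j\le3m$. $\square$

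**Definition.** A *schedule* of duration $T\ge1$ consists of nonnegative vectors $a_t,d_t\in\mathbb R^\ell$, $t=1,\dots,T$, with the following properties. Here
$$\omega_t:=2-\|a_t\|,\qquad G_t:=\sum_{s\le t}(a_s-d_s),\qquad G_0:=0.$$

(S1) The sum of $a_t$ over the plus positions is at most $1$, and so is its sum over the minus positions. At most $k$ plus positions lie in its support.

(S2) $\|d_t\|\le\omega_t$.

(S3) $G_t-G_s$ has at most $k$ plateaus, for all $0\le s<t\le T$.

A *window* is an interval $J=[s,t]\subseteq[0,T]$ with integers $s<t$. Its length is $|J|=t-s$ and its steps are $s+1,\dots,t$. We define its *waste*, the *usage* of a run $R$, and its *load* by
$$\omega(J):=\sum_{s<q\le t}\omega_q,\qquad u_J(R):=\sum_{s<q\le t}\ \sum_{p\in R}a_q(p),$$
$$\rho(J):=r\,\omega(J)+\max_{|\mathcal R|\le k}\ \sum_{R\in\mathcal R}u_J(R),$$
where $\mathcal R$ ranges over sets of runs. The load does not decrease when $J$ is enlarged. Moreover $\rho(J)\ge1$, since a step which puts the amount $x$ on plus positions does so in at most $k$ runs and wastes at least $1-x$.

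Our aim is to bound $T$ in terms of $\rho([0,T])$.

**Lemma 4.** *In every window $J$, the runs with $u_J(R)\ge2\rho(J)/r$ have total usage at most $14\rho(J)$.*

*Proof.* Write $\rho=\rho(J)$ and $\omega=\omega(J)$. Let $a$ and $d$ be the sums of the $a_t$ and $d_t$ over the steps of $J$, and let $g:=\max(a-d,0)$ componentwise. Then $g\le a$, and $\|a-g\|\le\omega$ by (S2). From (S1) we have $|\langle w,a\rangle|\le\omega$. Hence $\langle w,g\rangle\ge-2\omega$.

The vector $g$ is nonnegative and has at most $k$ plateaus. By repeatedly lowering a highest plateau to its higher neighbour, we can write $g=\sum_i\mu_i\mathbf 1_{K_i}$ with at most $k$ intervals $K_i$ and $\mu_i\ge0$. For each $i$ choose a run attaining $m(K_i)$. Summing $g$ over these runs gives
$$\sum_i\mu_im(K_i)\le\rho-r\omega.\tag{5.4}$$

Let $R$ be one of the runs in question. The sum of $g$ over $R$ is $\sum_i\mu_i|R\cap K_i|$. By (5.4), the terms with $|R\cap K_i|\le m(K_i)/r$ add up to at most $\rho/r\le u_J(R)/2$. We sum over $R$ and estimate the other terms by (5.3). The total usage $U$ then satisfies
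$$U\le\omega+\frac U2+\sum_i\mu_i\bigl(7m(K_i)-w(K_i)\bigr)\le\frac U2+7(\rho-r\omega)+3\omega\le\frac U2+7\rho.\qquad\square$$

A run of level $j$ is *covered* at the integer time $t$ if it lies in a plateau $K$ of $G_t$ with $m(K)\ge r^{j+1}$. Otherwise it is *exposed*. It is exposed *throughout* a window if it is exposed at all integer times of that window.

**Lemma 5.** (a) *At any time, the exposed runs belong to at most $2k-1$ families.*

(b) *For each run $R$ and window $J$ there are at most two closed subintervals of $J$ with integer ends, called the quiet periods of $R$, with the following properties. The run is exposed at all integer times of $J$ outside them, and its usage in any window contained in one of them is at most $\rho(J)/r$.*

*Proof.* (a) Since $G_t$ has at most $k$ plateaus, at most $k-1$ runs fail to lie in a plateau. If an exposed run of level $j$ lies in the plateau $K$, then $r^j\le m(K)<r^{j+1}$. So $K$ determines $j$ and contains no complete run of level $j+1$. All exposed runs inside $K$ therefore belong to one family.

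(b) Let $R$ have level $j$. Its *anchors* are the last $r^{j+1}$ positions of the nearest run of higher level to its left, and the first $r^{j+1}$ positions of the nearest such run to its right, as far as these runs exist. Whenever $R$ is covered, its plateau contains an anchor.

For an anchor $Q$, let $t_1$ and $t_2$ be the first and last times in $J$, if there are any, at which $G_t$ is constant on $R\cup Q$. We take $[t_1,t_2]$ as a quiet period. The vector $G_{t_2}-G_{t_1}$ has one value $x$ on $R\cup Q$. Since $Q$ lies in a single run, $xr^{j+1}\le\rho(J)-r\omega(J)$. Hence the usage of $R$ between $t_1$ and $t_2$ is at most $xr^j+\omega(J)\le\rho(J)/r$. $\square$

**Lemma 6.** *Let $I$ be a window, $\mathcal F$ a set of at most $4kr$ runs, and $P\ge1$. Suppose that $|J|\le P\rho(J)$ for every window $J\subseteq I$ throughout which some one run outside $\mathcal F$ is exposed. Then*
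$$|I|<\Lambda P\rho(I),\qquad\text{where }\Lambda:=17r^2(\lceil\log T\rceil+1).\tag{5.5}$$

*Proof.* 1. Put $\beta(J):=r\omega(J)+\sum_{R\in\mathcal F}u_J(R)$. This function is additive over the steps. Splitting $\mathcal F$ into $4r$ sets of at most $k$ runs shows that $\beta(I)\le4r\rho(I)$. We claim that each window $J\subseteq I$ contains non-overlapping windows $J_i$, possibly none, such that
$$\sum_i\rho(J_i)\le\tfrac14\rho(J)+\beta(J),\qquad|J|-\sum_i|J_i|\le rP\rho(J).\tag{5.6}$$

2. Write $\rho=\rho(J)$ and $\tau_h:=\rho\,\Gamma^{-h}$, so that $\tau_{112}=2\rho/r$. By Lemma 4 there is an $h\in\{0,\dots,111\}$ for which the runs with $\tau_{h+1}<u_J(R)\le\tau_h$ have total usage at most $14\rho/112=\rho/8$. Call these runs *medium*. Call the runs outside $\mathcal F$ with $u_J(R)>\tau_h$ *large*. By Lemma 4 there are at most $14\Gamma^h$ large runs.

Cut $J$ at the ends of all quiet periods of large runs. This produces at most $57\Gamma^h$ windows. Let the $J_i$ be those which, for every large run, lie in one of its quiet periods.

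The complement in $J$ of the quiet periods of a large run has at most three components. The run is exposed at their interior integer times. By hypothesis each component therefore has length at most $P\rho+2\le3P\rho$. The discarded length is thus at most $126\,\Gamma^hP\rho\le rP\rho$.

Next consider a run which is neither medium nor in $\mathcal F$. Its usage in any $J_i$ is at most $\tau_{h+1}$. If the run is large, this follows from Lemma 5(b), and otherwise it holds even in $J$. Consequently
$$\sum_i\rho(J_i)\le\beta(J)+\frac\rho8+57\Gamma^h\,k\,\tau_{h+1}=\beta(J)+\frac\rho4.$$
This proves (5.6).

3. Start with the collection $\{I\}$. In each round, replace every member by the windows of (5.6), and then cut each new window of length at least $2$ into two parts, as evenly as possible. The second operation at most doubles the total load. So the total load $E_q$ after $q$ rounds satisfies
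$$E_0=\rho(I),\qquad E_{q+1}\le\tfrac12E_q+2\beta(I).$$
It follows that $E_q\le16r\rho(I)$ for all $q$. By (5.6), each round discards a length of at most $16r^2P\rho(I)$.

After $\lceil\log T\rceil$ rounds all surviving windows have length $1$. Each has load at least $1$, so their total length is at most $16r\rho(I)$. Adding the discarded and the surviving lengths gives (5.5). $\square$

**Theorem 3.** *Every schedule for the word (5.2) satisfies $T<\Lambda^{2k}\rho([0,T])$. If moreover $G_T$ is a constant vector and $\omega([0,T])\le2^{1-L}T$, then*
$$L<(2k+1)\log\Lambda.\tag{5.7}$$

*Proof.* Suppose that the first assertion fails. We construct windows $[0,T]=I_0\supseteq I_1\supseteq\dots\supseteq I_{2k}$ with $|I_i|\ge\Lambda^{2k-i}\rho(I_i)$, and runs $R_1,\dots,R_{2k}$ from distinct families, such that $R_i$ is exposed throughout $I_i$.

Given $I_i$ with $i<2k$, let $\mathcal F$ be the union of the families of $R_1,\dots,R_i$, and let $P:=\Lambda^{2k-i-1}$. The conclusion of Lemma 6 fails for $I_i$. Hence so does its hypothesis, and this provides $I_{i+1}$ and $R_{i+1}$. At an integer time of $I_{2k}$ all $2k$ runs are exposed, contrary to Lemma 5(a).

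Now let $G_T$ have the constant value $x$, and put $\omega=\omega([0,T])$. Then $x\le2T/\ell=2T(2r)^{-L}$. A run has at most $r^L$ positions, so any $k$ runs have total usage at most $2^{1-L}kT+\omega$. Therefore
$$\rho([0,T])\le2^{1-L}(k+1+r)\,T\le2^{-L}\Lambda T.$$
Together with the first assertion this gives (5.7). $\square$

*Remark 3.* Chistikov and Vyalyi [2, Theorem 4] exhibit bracket sequences of length $\ell$ whose erasure in pairs needs $\Omega(\sqrt{\log\ell/\log\log\ell})$ intervals. The idea that balance forces a long block of equal signs to be treated simultaneously with another part of a recursively built word comes from their work. In their game each letter is erased exactly once, so lower bounds for it do not transfer to schedules. A schedule can balance a whole run by using one minus sign many times. It can also pass over a run in many instalments, between which $G_t$ is constant on the run. Lemmas 4–6 are designed to handle these possibilities.

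## 6. A Lower Bound for Problem 1

**Lemma 7.** *Let $r$ and $w$ be given by (5.1) and (5.2). Suppose that there is an $\varepsilon$-accurate monotone expansion of order $N$, and that*
$$\ell=(2r)^L\le\sqrt n,\qquad3N^2<n^{k/2}.$$
*Then there is a schedule of duration $T\le N$ with $G_T$ constant and $\omega([0,T])\le2\varepsilon T$.*

*Proof.* 1. For $x\in\mathbb R^n$ the matrix $A_{ij}=2^{x_j-x_i}$ has $\alpha(A)=1$. By (3.2) and Theorem 1(a), applied to a closed path and its reverse, every closed path in $G(B(A))$ has weight zero. The arcs of this graph correspond to the positions with $c_{\xi\eta}>0$, whatever $x$ is.

Since $x$ is arbitrary, two conclusions follow. The signed sum of the numbers $\log c_{\xi\eta}$ vanishes along every closed path. Further, we can attach to every row and column a vector $z\in\mathbb R^n$ such that
$$z(\eta)-z(\xi)=\sum_{i,j}\theta_{ij}(\xi,\eta)(e_j-e_i)\qquad\text{whenever }c_{\xi\eta}>0.\tag{6.1}$$

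2. We list at most $3N^2$ subsets of $V$. They are the supports of the differences of two of the vectors $z$, and, for each position $(\xi,\eta)$, the set of ends of the arcs $(i,j)$ with $\theta_{ij}(\xi,\eta)>0$. A random $\ell$-element subset of $V$ contains a given set of $k$ or more elements with probability at most $(\ell/n)^k\le n^{-k/2}$. Hence there is a set $V_0=\{v_0,\dots,v_{\ell-1}\}$ such that every listed set contained in $V_0$ has fewer than $k$ elements.

3. Put $v_\ell:=v_0$. Define $A$ by
$$A_{v_{p-1}v_p}:=2\quad\text{if }w(p)=+1,\qquad A_{v_pv_{p-1}}:=\tfrac12\quad\text{if }w(p)=-1,$$
with all other elements zero. The product of the $\ell/2$ elements of the first kind, divided by the product of those of the second kind, is $4^{\ell/2}$. This quotient is invariant under symmetric scaling, so $\alpha(A)=4$. By (3.2) and Theorem 1(a), $G(B(A))$ has a directed cycle of mean at least $1-\varepsilon$. Let its length be $2T\le2N$, and let its successive rows be $\xi_0,\dots,\xi_T=\xi_0$.

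4. The elements of $B(A)$ along this cycle are non-zero, so they involve only the $\ell$ non-zero elements of $A$. Their exponents therefore form nonnegative vectors $\theta^1,\dots,\theta^{2T}\in\mathbb R^\ell$ of norm at most $1$. By the choice of $V_0$, each has fewer than $k$ non-zero components.

Let $a_t$ agree with $\theta^{2t-1}$ on the plus positions and with $\theta^{2t}$ on the minus positions. Put $d_t:=\theta^{2t-1}+\theta^{2t}-a_t$. Then (S1) and (S2) hold. Since the coefficients cancel, the weight of the cycle is
$$\sum_t(\|a_t\|-\|d_t\|)\ge2T(1-\varepsilon).$$
Hence $\omega([0,T])\le2\varepsilon T$.

Finally, for $g=G_t-G_s$, relation (6.1) gives
$$z(\xi_t)-z(\xi_s)=\sum_{p=1}^\ell g(p)(e_{v_p}-e_{v_{p-1}}).$$
This vector is supported in $V_0$, so it has fewer than $k$ non-zero components. Its component at $v_p$ is $g(p)-g(p+1)$ for $1\le p<\ell$. This proves (S3). Taking $s=0$ and $t=T$ shows that $G_T$ is constant. $\square$

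**Theorem 4.** *There are absolute constants $c_0>0$ and $n_0$ such that, for $n\ge n_0$ and $0\le\varepsilon<1$,*
$$N(n,\varepsilon)\ge n^{\,c_0\lambda/\log\log n\,-\,1},\qquad\text{where }\lambda:=\min\Bigl\{\log\frac1\varepsilon,\ \frac{\log n}{\log\log n}\Bigr\}$$
*and $\log(1/0):=\infty$.*

*Proof.* Put $H:=\log\log n$, $k:=\lfloor10^{-6}\lambda/H\rfloor$ and $N:=N(n,\varepsilon)$. It suffices to prove $3N^2\ge n^{k/2}$, which gives the theorem with $c_0=10^{-6}/4$.

Suppose that $3N^2<n^{k/2}$. Then $1\le k\le\log n$ and $\lambda\ge10^6$. For large $n$, (5.1) gives $\log(2r)\le113H$. Put $L:=\lfloor\lambda/226\rfloor$. We have
$$L\ge\lambda/227,\qquad(2r)^L\le2^{H\lambda/2}\le\sqrt n,\qquad\varepsilon\le2^{-L}.$$
Lemma 7 therefore yields a schedule to which (5.7) applies. Its duration satisfies $\lceil\log T\rceil+1\le(\log n)^2$, so $\log\Lambda\le229H$ for large $n$. Thus
$$\lambda/227\le L<3k\cdot229H\le687\cdot10^{-6}\lambda,$$
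which is false. $\square$

Theorems 2 and 4 together prove (1.2). Theorem 4 also limits the accuracy attainable at polynomial order.

**Corollary 1.** *For each $d>0$ there is a $C$ such that, for all large $n$, an $\varepsilon$-accurate monotone expansion of order at most $n^d$ has $\varepsilon\ge(\log n)^{-C}$.*

*Proof.* Theorem 4 gives $\lambda\le C\log\log n$ with $C=(d+1)/c_0$. For large $n$ this is less than $\log n/\log\log n$, so $\lambda=\log(1/\varepsilon)$. $\square$

*Remark 4.* The device of placing one hard word on a suitably chosen set of about $\sqrt n$ indices is taken from [2, Sect. 6]. There it is applied to finite automata, with set systems of small intersections in place of our random choice.

## 7. Expansions of Polynomial Order

The last theorem shows that the lower bound in (1.2) needs both the nonnegativity of the exponents and some restriction on $\varepsilon$.

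**Theorem 5.** (a) $N(n,\frac12)\le3n^5$.

(b) *There is a fixed array $B(A)$ of order at most $3n^5$, with elements of the forms $0$, $A_{ij}$ and $1/A_{ij}$, such that $\gamma(B(A))=\alpha(A)$ for all $A\ne0$. Here $1/A_{ij}$ is read as $0$ if $A_{ij}=0$.*

*Proof.* Let $S:=\Phi\times\{-n^2,\dots,n^2\}$, so that $n|S|\le3n^5$. For (a), modify $B_S$ by putting $1$ in all positions with $\zeta'=\zeta$. For (b), instead put $1/A_{ij}$ in the positions with $\zeta-\zeta'=\delta_{ij}$, subject to the same condition on $a+b$ as in (4.1). In both cases the scaling used in Lemma 1(a) gives $\gamma(B(A))\le\alpha(A)$.

Let $\alpha(A)>1$. By (3.4), the partial sums of the vectors $w(p)\delta_{i_pj_p}$, taken in their original order, lie in $S$. In case (a), insert a step through an element $1$ between any two cyclically consecutive letters of equal sign. This preserves the weight (3.3) and at most doubles the length. In case (b), every letter can be read both from a row to a column and from a column to a row, with the correct weight, so nothing need be inserted.

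Closing the path as in Lemma 1(b), we obtain $\gamma(B(A))\ge\alpha(A)^{1/2}$ in case (a) and $\gamma(B(A))\ge\alpha(A)$ in case (b). $\square$

The exponents in (1.2) differ by a factor of order $(\log\log n)^2$, and we have not closed this gap. We also do not know whether polynomial order suffices for every fixed $\varepsilon>0$.
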